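\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[T1]{fontenc}
\newcommand{\fn}{\hat f_n}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\eps}{\epsilon}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{The least uniform error of wavelet density estimators in the Erd\H{o}s--R\'enyi regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
\begin{small}
Consider an i.i.d. sample on $\RR^d$ whose density $f$ is continuous and positive near a hypercube $H$. Let $\fn$ be the linear estimator at level $j_n$ built on a bounded, compactly supported, orthonormal scaling function. Varron showed that $\fn$ is not uniformly consistent when $c_n:=n2^{-dj_n}/\log n$ is of order one. We determine how small the error can be in that regime. For every such scaling function, the ratio of $\sup_H|\fn/f-1|$ to the Gaussian value $(2/(c_n\min_Hf))^{1/2}$ almost surely has a lower limit strictly greater than 1. The constant 1 is sharp: from de Bruijn sequences we construct compactly supported scaling functions, of any finite smoothness, for which the upper limit is at most $1+\eps$. In particular the histogram is not optimal. For the uniform density, the Gaussian value remains an asymptotic lower bound, in probability, for projections on arbitrary spaces of the same dimension, provided that they contain the constants and that the diagonal of their kernel is at most of the order of the dimension.
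\end{small}

\section{Introduction and statement of the results}

A wavelet density estimator stops being uniformly consistent when each cell of the dyadic grid receives only a logarithmic number of observations. Its error is then governed by Poisson large deviations, which depend on the whole shape of the wavelet. In this paper we minimise that error over the choice of the wavelet.

Let $(X_i)_{i\ge1}$ be an i.i.d. sample on $\RR^d$ with density $f$, and let $H$ be a compact hypercube with nonempty interior. We assume that
\begin{equation}\label{regu}
f\text{ is continuous and positive on an open set containing }H,
\end{equation}
and we write $f_*:=\min_Hf$. A real Borel function $\phi$ on $\RR^d$ is called \emph{admissible} if it is bounded and compactly supported, its translates by $\ZZ^d$ are orthonormal, and $\sum_{k}\phi(\cdot-k)\equiv1$. Up to its sign and its values on a null set, every bounded, compactly supported, orthonormal scaling function is admissible. Finite variation is not required.

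\subsection{The estimator and its almost sure limit}

Given integers $j_n\ge1$, put $h_n:=2^{-dj_n}$ and
\begin{equation}
K(x,y):=\sum_{k\in\ZZ^d}\phi(x-k)\phi(y-k),\qquad
\fn(x):=\frac1{nh_n}\sum_{i=1}^nK(2^{j_n}x,2^{j_n}X_i).
\end{equation}
Admissibility gives $\int\phi=1$ and
\begin{equation}\label{trace}
\int K(x,y)dy=1,\quad \int K(x,y)^2dy=K(x,x),\quad \int_{[0,1)^d}K(x,x)dx=1.
\end{equation}
When $nh_n/\log n\to\infty$, laws of the logarithm for $\fn-\EE\fn$ were obtained by Massiani (2003) and Gin\'e and Nickl (2009) on the line, and by Varron (2008) on $\RR^d$. Bull (2013) found the limit distribution for a class of compactly supported wavelets. These results are Gaussian in nature. We are mainly concerned with the Erd\H{o}s--R\'enyi regime
\begin{equation}\label{ER}
0<\liminf_{n\to\infty}c_n\le\limsup_{n\to\infty}c_n<\infty,\qquad c_n:=nh_n/\log n.
\end{equation}
We do not ask for $c_n\to c\in(0,\infty)$, since for integer $j_n$ this can only happen along subsequences.

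Theorem 2 of Varron (2008) states that $\sup_H|\fn/f-1|$ does not tend to 0 at this resolution. Its proof shows that an interval of limit points of $\fn/f$ contains $[1-\delta,1+\delta]$ for some unspecified $\delta>0$. To see how far this can be improved, we first need the exact size of the error. Set $I(u):=(1+u)\log(1+u)-u$ for $u>-1$, $I(-1):=1$, and $I(u):=\infty$ for $u<-1$. For a bounded, compactly supported $g$ and $r>0$, define
\begin{equation}\label{lambda}
\lambda(g,r):=\sup\Big\{\int gu\;:\;\int I(u)\le r\Big\},\qquad
\Lambda^\pm_\phi(r):=\sup_{x\in\RR^d}\lambda\big(\pm K(x,\cdot),r\big),
\end{equation}
where $u$ ranges over Borel functions on $\RR^d$. Finally, let
\[
r_n:=\frac{\log(1/h_n)}{nh_nf_*}.
\]
Under (\ref{ER}) we have $r_n\sim1/(c_nf_*)$.

\begin{theo}\label{T1}
Let $\phi$ be admissible and assume (\ref{regu}). If $\log(1/h_n)/\log\log n\to\infty$ and $(r_n)$ is bounded, then almost surely
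\[
\lim_{n\to\infty}\frac1{\Lambda_\phi^\pm(r_n)}\sup_{x\in H}\pm\frac{\fn(x)-\EE\fn(x)}{f(x)}=1.
\]
\end{theo}

Theorem \ref{T1} is a preparatory step. Limits of this form go back to Deheuvels and Mason (1992) for empirical increments and convolution kernels; see Varron (2012) for multivariate increments. Our main results concern the minimisation of $\Lambda_\phi^+$ and of $\max(\Lambda^+_\phi,\Lambda^-_\phi)$, which to our knowledge has not been studied.

\subsection{The best possible constant}

As $r\to0$, $\Lambda_\phi^\pm(r)$ is equivalent to $(2r\sup_xK(x,x))^{1/2}$. In view of (\ref{trace}), the histogram ($\phi=1_{[0,1)^d}$) is therefore optimal in the Gaussian regime, with error $\sqrt{2r}$. For fixed $r$, the error of the histogram is the positive root of $I(u)=r$, which is larger than $\sqrt{2r}$. Other wavelet kernels take negative values, and a negatively skewed kernel can have a lighter upper tail than a Gaussian variable of the same variance. Nevertheless, no wavelet reaches the Gaussian value.

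\begin{theo}\label{T2}
Let $\phi$ be admissible and supported in a translate of $[0,L]^d$, with $L$ an integer. Put $\gamma:=(3L^2-3L+1)^{-d}$. For $r>0$, let $s>0$ solve $s^2/2+\gamma s^3/6=r$. Then
\[
\Lambda_\phi^+(r)\ge\sqrt{2r(1+\gamma s/3)}>\sqrt{2r}.
\]
\end{theo}

The next theorem shows that $\sqrt{2r}$ cannot be replaced by a larger quantity independent of $\phi$.

\begin{theo}\label{T3}
Let $d,\rho\ge1$ be integers, and let $r_0>0$ and $\eps\in(0,1)$. There exists a real, compactly supported, orthonormal scaling function $\phi\in C^\rho(\RR^d)$ of a dyadic multiresolution analysis, which is admissible and satisfies
\[
(1-\eps)\sqrt{2r}\le\Lambda_\phi^\pm(r)\le(1+\eps)\sqrt{2r}\qquad\text{for all }0<r\le r_0.
\]
\end{theo}

For these wavelets, the Gaussian formula holds within a factor $1\pm\eps$ at every resolution of Theorem \ref{T1} with $r_n\le r_0$. This includes resolutions at which the increments of the empirical process no longer behave in a Gaussian way. By (\ref{regu}) and (\ref{trace}), $\EE\fn\to f$ uniformly on $H$. The three theorems thus give the sharp form of Varron's inconsistency result.

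\begin{coro}\label{C1}
Assume (\ref{regu}) and (\ref{ER}), and put
\[
\Delta_n:=\Big(\frac{c_nf_*}2\Big)^{1/2}\sup_{x\in H}\Big|\frac{\fn(x)}{f(x)}-1\Big|.
\]
(i) For every admissible $\phi$, we have $\liminf\Delta_n>1$ almost surely.\\
(ii) For every $\eps>0$ and every integer $\rho\ge1$, there is a compactly supported orthonormal scaling function of class $C^\rho$ such that $\limsup\Delta_n\le1+\eps$ almost surely.
\end{coro}

For example, at $r=1$ the error of the histogram is $e-1\approx1.718$, whereas the infimum over wavelets is $\sqrt2\approx1.414$. As $r\to\infty$, the former is equivalent to $r/\log r$, so the ratio of the two is unbounded.

Finally, one may try to do better by leaving wavelets, or by letting the basis change with $n$. Our last result excludes this for the uniform density, under a bound on the diagonal of the kernel. It needs no localisation of the basis.

\begin{theo}\label{T4}
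Let the $X_i$ be uniform on $[0,1]^d$. For each $n$, let $e_{n,1}\equiv1,e_{n,2},\dots,e_{n,D_n}$ be real orthonormal Borel functions on $[0,1]^d$, and put
\[
K_n(x,y):=\sum_{l=1}^{D_n}e_{n,l}(x)e_{n,l}(y),\qquad \tilde f_n(x):=\frac1n\sum_{i=1}^nK_n(x,X_i).
\]
Assume that $\sup_xK_n(x,x)=O(D_n)$, and that $\tilde r_n:=D_n\log D_n/n$ is bounded away from $0$ and $\infty$. Then, for every $\eps>0$,
\[
\lim_{n\to\infty}\PP\Big(\sup_{x\in[0,1]^d}\tilde f_n(x)-1\ge(1-\eps)\sqrt{2\tilde r_n}\Big)=1.
\]
\end{theo}

The constant is again sharp (see Remark \ref{R2}). For Gaussian vectors, a counterpart of Theorem \ref{T4} is the extremality of the cube among symmetric convex bodies in John's position (Schechtman and Schmuckenschl\"ager (1995)). The cube corresponds to the histogram, which is no longer extremal here.

\section{Proof of Theorem \ref{T1}}\label{S2}

We write $\psi_g(t):=\int(e^{tg}-1-tg)$ and start with some standard properties of $\lambda$.

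\begin{lem}\label{L1}
Let $g$ be bounded and compactly supported.\\
(a) We have $\lambda(g,r)=\inf_{t>0}(r+\psi_g(t))/t$.\\
(b) For $a\ge1$, we have $\lambda(g,r)\le\lambda(g,ar)\le a\lambda(g,r)$.\\
(c) If $\int g^2>0$, then $\lambda(g,r)/\sqrt r$ is bounded away from $0$ and $\infty$ on each interval $(0,r_0]$. The same is true of $\Lambda_\phi^\pm(r)/\sqrt r$.
\end{lem}

\noindent\textbf{Proof.} Young's inequality $tgu\le I(u)+e^{tg}-1-tg$ gives ``$\le$'' in (a). It is an equality for $u_t:=e^{tg}-1$, so
\[
\frac{r+\psi_g(t)}t=\int gu_t+\frac1t\Big(r-\int I(u_t)\Big).
\]
If $\int I(u_t)=r$ for some $t$, this proves (a). Otherwise $\int I(u_t)<r$ for all $t$ by continuity, and we let $t\to\infty$. Point (b) follows from (a). For the upper bounds in (c), take $t=\sqrt r$ in (a). For the lower bounds, take $u=a\sqrt r\,g$ in (\ref{lambda}) with $a>0$ small, and use $I(u)\le u^2$. $\Box$

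\medskip
Fix one of the two signs and $\eps\in(0,1/5)$. Write $\Lambda:=\Lambda_\phi^\pm$ and $\mathcal K:=\{\pm K(w,\cdot):w\in[0,1)^d\}$, so that $\Lambda=\sup_{g\in\mathcal K}\lambda(g,\cdot)$. The elements of $\mathcal K$ are linear combinations, with bounded coefficients, of finitely many translates $\phi_1,\phi_2,\dots$ of $\phi$. Let $C\supset[0,1]^d$ be a cube containing the supports of these translates. Set
\[
T_{n,j,z}(g):=\sum_{i=1}^n\big(g(2^jX_i-z)-\EE g(2^jX_i-z)\big),\qquad z\in\ZZ^d.
\]
If $2^{j_n}x=z+w$ with $w\in[0,1)^d$, then
\begin{equation}\label{repr}
\pm\big(\fn(x)-\EE\fn(x)\big)=(nh_n)^{-1}T_{n,j_n,z}\big(\pm K(w,\cdot)\big).
\end{equation}

\noindent\textbf{Upper bound.} Let $Z_j$ be the set of the $O(2^{dj})$ points $z\in\ZZ^d$ such that $2^{-j}(z+[0,1)^d)$ meets $H$. For large $j$ and $z\in Z_j$, let $f_{j,z}\ge f_*$ be the supremum of $f$ on $2^{-j}(z+C)$. If $g$ is bounded and supported in $C$, then
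\[
\log\EE e^{tT_{N,j,z}(g)}\le v\,\psi_g(t),\qquad v:=N2^{-dj}f_{j,z}.
\]
Doob's inequality and Lemma \ref{L1}(a) give, for each $r>0$,
\begin{equation}\label{doob}
\PP\Big(\max_{n\le N}T_{n,j,z}(g)>v\lambda(g,r)\Big)\le e^{-vr}.
\end{equation}
Choose a finite set $\mathcal N\subset\mathcal K$ such that each element of $\mathcal K$ can be written $g+\sum_i\alpha_i\phi_i$, with $g\in\mathcal N$ and $\sum_i|\alpha_i|\le\eps$. Let $\mathcal N'$ consist of $\mathcal N$ and all the functions $\phi_i$ and $-\phi_i$. We apply (\ref{doob}) with $g\in\mathcal N'$, $z\in Z_j$,
\[
N=N_q:=\lceil(1+\eps)^q\rceil,\qquad r=\frac{(1+\eps)\log2^{dj}}{N_q2^{-dj}f_*},\qquad j\ge j(q):=\min_{n>N_{q-1}}j_n.
\]
Each probability is at most $2^{-(1+\eps)dj}$. For fixed $q$, their sum is $O(2^{-\eps dj(q)})$, which is summable because $j(q)/\log q\to\infty$. If $N_{q-1}<n\le N_q$ and $j=j_n$, then $r\le(1+\eps)r_n$. By the Borel--Cantelli lemma and Lemma \ref{L1}(b), almost surely for all large $n$,
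\[
(nh_n)^{-1}T_{n,j_n,z}(g)\le(1+2\eps)^2f_{j_n,z}\,\lambda(g,r_n),\qquad z\in Z_{j_n},\ g\in\mathcal N'.
\]
In (\ref{repr}) we have $f_{j_n,z}/f(x)\to1$ uniformly in $x\in H$. By linearity and Lemma \ref{L1}(c), the upper limit in Theorem \ref{T1} is thus at most $(1+2\eps)^2(1+A\eps)$, where $A$ does not depend on $\eps$.

\medskip\noindent\textbf{Lower bound.} Choose $g_n\in\mathcal K$, and $u_n^0$ supported in $C$, with $\int I(u_n^0)\le r_n$ and $\int g_nu_n^0\ge(1-\eps)\Lambda(r_n)$. Since $I(u)/u$ increases to $\infty$, Lemma \ref{L1}(c) provides a constant $\tau$ such that, for all $n$,
\[
\int_{\{u_n^0>\tau\}}|g_n|u_n^0\le\|K\|_\infty\frac{\tau}{I(\tau)}r_n\le\eps\Lambda(r_n).
\]
The function $u_n:=(1-\eps)u_n^01_{\{u_n^0\le\tau\}}$ takes values in $[-1+\eps,\tau]$, where $u^2=O(I(u))$. Hence
\[
\int I(u_n)\le(1-\eps)r_n,\qquad\int g_nu_n\ge(1-3\eps)\Lambda(r_n),\qquad\int u_n^2=O(r_n).
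\]
In particular $\int|g_nu_n|=O(\Lambda(r_n))$, and we can fix $\eta\in(0,\eps/4)$ with $\eta\int|g_nu_n|\le\eps\Lambda(r_n)$ for all $n$. Let $H'\subset H$ be a cube on which $f\le(1+\eta)f_*$. For some $a>0$ and all large $n$, it contains at least $a/h_n$ disjoint cubes $2^{-j_n}(z+C)$, $z\in\ZZ^d$.

Replace the sample by a Poisson process with intensity $nf$. Its restrictions to these cubes, mapped onto $C$ by $x\mapsto2^{j_n}x-z$, are independent Poisson processes $\Pi_z$. Their intensities $\nu_z$ have densities between $v_n$ and $(1+\eta)v_n$, where $v_n:=nh_nf_*$. Note that $v_nr_n=\log(1/h_n)\to\infty$.

Put $Y_z:=\int g_n\,d(\Pi_z-\nu_z)$, and let $\QQ$ be the law under which $\Pi_z$ has intensity $(1+u_n)\nu_z$. Under $\QQ$, the variable $Y_z$ has mean at least $(1-4\eps)v_n\Lambda(r_n)$ and variance $O(v_n)$. Also under $\QQ$,
\[
\log\frac{d\QQ}{d\PP}=\int\log(1+u_n)\,d\Pi_z-\int u_n\,d\nu_z
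\]
has mean $\int I(u_n)d\nu_z\le(1-3\eps/4)\log(1/h_n)$ and variance $O(\log(1/h_n))$. By Chebyshev's inequality and Lemma \ref{L1}(c), for large $n$, the event
\[
Y_z\ge y_n:=(1-5\eps)v_n\Lambda(r_n),\qquad d\QQ/d\PP\le h_n^{-1+\eps/2}
\]
has $\QQ$-probability at least $1/2$. Therefore $\PP(Y_z\ge y_n)\ge h_n^{1-\eps/2}/2$.

The Poisson process has exactly $n$ points with probability at least $1/(e\sqrt n)$. Conditioning on this event, we get
\[
\PP\Big(\max_zT_{n,j_n,z}(g_n)<y_n\Big)\le e\sqrt n\exp\big(-ah_n^{-\eps/2}/2\big),
\]
the maximum being over the selected cubes. The right side is summable, since $h_n^{-\eps/2}\ge(\log n)^2$ for large $n$. By (\ref{repr}), the lower limit in Theorem \ref{T1} is almost surely at least $(1-5\eps)/(1+\eta)$. We conclude by letting $\eps\to0$. $\Box$

\section{Proof of Theorem \ref{T2}}

We shall see that the third moment of a projection kernel is nonnegative on average. The following lemma turns this into a bound on $\lambda$ at every $r$, without any information on higher moments.

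\begin{lem}\label{L2}
Let $p(z):=z\max(1+z/3,0)$. For all real $z$,
\[
p(z)\ge-\frac34,\quad|p(z)-z|\le\frac{z^2}3,\quad zp(z)\ge z^2+\frac{z^3}3,\quad I(p(z))\le\frac{zp(z)}2.
\]
\end{lem}

\noindent\textbf{Proof.} Only the last inequality needs an argument. For $z>-3/2$, put $v:=1+2z/3>0$ and $w:=1+z+z^2/3=(3v^2+1)/4$. The derivative of $zp(z)/2-I(p(z))$ is $vF(z)$, where
\[
F(z):=\frac{z+z^2/2}v-\log w,\qquad F'(z)=\frac w{v^2}-\frac vw.
\]
The arithmetic-geometric mean inequality gives $w\ge v^{3/2}$, so $F'\ge0$. As $F(0)=0$, the function $zp(z)/2-I(p(z))$ attains its minimum over $[-3/2,\infty)$ at $0$, where it vanishes.

If $-3\le z\le-3/2$, then $z':=-3-z\in[-3/2,0]$ satisfies $p(z')=p(z)$ and $z'p(z')\le zp(z)$, so the previous case applies. If $z<-3$, both sides are zero. $\Box$

\medskip
It follows that, for $s,\beta>0$ and $g$ bounded and compactly supported,
\begin{equation}\label{cubic}
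\int g^2+\frac s3\int g^3\ge\beta\quad\Longrightarrow\quad\lambda(g,\beta s^2/2)\ge\beta s.
\end{equation}
Indeed, $b:=\int sg\,p(sg)\ge\beta s^2$. The function $u:=(\beta s^2/b)\,p(sg)$ satisfies $\int gu=\beta s$. By convexity of $I$ and Lemma \ref{L2}, it also satisfies $\int I(u)\le(\beta s^2/b)\,b/2=\beta s^2/2$.

Now set $t_{k,l}:=\int\phi(y)\phi(y-k)\phi(y-l)dy$ for $k,l\in\ZZ^d$. Expanding the cube of $K$ gives
\begin{align*}
\int_{[0,1)^d}\int K(x,y)^3dy\,dx
&=\sum_{k,l}t_{k,l}\sum_{i\in\ZZ^d}\int_{[0,1)^d}\phi(x-i)\phi(x-i-k)\phi(x-i-l)dx\\
&=\sum_{k,l}t_{k,l}^2.
\end{align*}
We have $\sum_{k,l}t_{k,l}=\int\phi=1$. Moreover, $t_{k,l}=0$ unless all coordinates of $k$, $l$ and $k-l$ have modulus at most $L-1$, which leaves $1/\gamma$ pairs $(k,l)$. Hence $\sum t_{k,l}^2\ge\gamma$ by the Cauchy--Schwarz inequality. Together with (\ref{trace}), this shows that some $x$ satisfies
\[
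\int K(x,y)^2dy+\frac s3\int K(x,y)^3dy\ge\beta:=1+\frac{\gamma s}3.
\]
Since $r=\beta s^2/2$, (\ref{cubic}) gives $\Lambda_\phi^+(r)\ge\beta s=\sqrt{2r\beta}$. $\Box$

\section{Proof of Theorem \ref{T3}}

We look for a kernel whose sections have $L^2$ norm close to 1, but are spread so thinly that their higher moments are small. More precisely, we shall construct, for every $\delta\in(0,1)$, an admissible scaling function of class $C^\rho$ such that
\begin{equation}\label{flat}
\sup_x|K(x,x)-1|\le\delta,\qquad\sup_x\int K(x,y)^4dy\le\delta.
\end{equation}
Let us check that this suffices. For $g=\pm K(x,\cdot)$, the Cauchy--Schwarz inequality gives $|g|\le2$ and $\int|g|^3\le\sqrt{2\delta}$. Let $s:=\sqrt{2r}\le s_0:=\sqrt{2r_0}$. For $\delta$ small enough in terms of $\eps$ and $r_0$,
\[
\psi_g(s)\le\frac{s^2}2\Big(1+\delta+\frac{s_0}3e^{2s_0}\sqrt{2\delta}\Big)\le(1+2\eps)r,\qquad\int g^2+\frac s3\int g^3\ge1-\eps.
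\]
Lemma \ref{L1}(a) with $t=s$ gives $\lambda(g,r)\le(1+\eps)s$, and (\ref{cubic}) gives $\lambda(g,r)\ge(1-\eps)s$.

Taking tensor products and decreasing $\delta$, it is enough to prove (\ref{flat}) for $d=1$. We write $\hat\phi(\xi):=\int\phi(x)e^{-2\pi i\xi x}dx$.

\subsection{A lacunary scaling set}

We begin with a scaling function whose Fourier transform is an indicator, as in the theory of wavelet sets (Dai and Larson (1998)). Its spectrum will be shared almost evenly between many octaves. Combinatorics of words has been used to build scaling functions on Vilenkin groups by Lukomskii and Berdnikov (2015). Here we use the following fact.

\medskip\noindent\textbf{Fact 1 (de Bruijn, 1946).} For each $m\ge1$, there is a $2^m$-periodic sequence $(\omega_i)_{i\in\ZZ}$ in $\{0,1\}$ in which each word of length $m$ occurs exactly once per period.

\medskip
Put $M:=2^m$ and shift the sequence so that $\omega_{1-m}=\dots=\omega_0=0$. This forces $\omega_1=1$. Define $b_i\in\{0,1\}$ by $b_i:=0$ for $i\le0$ and $b_i\equiv b_{i-1}+\omega_i\pmod2$ for $i\ge1$. Set $a_0:=0$, $a_k:=2a_{k-1}+b_k$, and
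\[
J_k:=\Big(\frac{a_k}{2M},\frac{a_k+1}{2M}\Big),\qquad S:=\bigcup_{k=0}^{M-1}\big(J_k\cup-J_k\big),\qquad\kappa(x):=\int_Se^{2\pi i\xi x}d\xi.
\]
The function $\kappa$ is real. For $m=1$ it is the Shannon scaling function. For $m=2$, the integers $a_k$ are $0,1,2,4$.

\begin{lem}\label{L3}
(a) We have $S/2\subset S$.\\
(b) Each $\xi\notin(2M)^{-1}\ZZ$ is congruent modulo $1$ to exactly one point of $S$. In particular $S$ has measure $1$, and $\kappa(0)=1$.\\
(c) We have $\int\kappa^4\le30/M$.
\end{lem}

\noindent\textbf{Proof.} Point (a) holds because $J_0/2\subset J_0$ and $J_k/2\subset J_{k-1}$ for $k\ge1$.

For (b), we must show that the $2M$ integers $a_k$ and $-1-a_k$, $0\le k<M$, are distinct modulo $2M=2^{m+1}$. The residue of $a_k$ has binary digits $(b_{k-m},\dots,b_k)$, and that of $-1-a_k$ has the complementary digits. Adding consecutive digits modulo 2, as in Lempel (1970), sends both words to $(\omega_{k-m+1},\dots,\omega_k)$. By Fact 1, this word determines $k$.

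For (c), $\int\kappa^4=1_S*1_S*1_S*1_S(0)$ is the measure of
\[
\{(\xi_1,\xi_2,\xi_3,\xi_4)\in S^4:\ \xi_1+\xi_2+\xi_3+\xi_4=0\},
\]
computed in any three of the four coordinates. In such a quadruple, the largest modulus is at most three times the second largest. As $b_1=1$, we have $2MJ_k\subset(2^{k-1},2^k)$ for $k\ge1$, while $2MJ_0=(0,1)$. So the two largest moduli lie in intervals $J_k$ and $J_l$ with $|k-l|\le2$. There are six choices for the positions of these two coordinates. Given one of them, the other ranges over a set of measure at most $5/M$, and a third coordinate ranges over $S$. $\Box$

\subsection{Passing to compact support}

We now approximate the filter of $\kappa$ by Bernstein polynomials, a device used for scaling filters by Lemari\'e-Rieusset (1997). We rely on the following classical result.

\medskip\noindent\textbf{Fact 2 (Mallat, 1989; Daubechies, 1992, Chapter 6).} Let $P\ge0$ be an even trigonometric polynomial of period 1, positive on $[-1/4,1/4]$, with $P(0)=1$ and $P(\xi)+P(\xi+1/2)\equiv1$. There is a real, compactly supported, orthonormal scaling function $\phi$ of a multiresolution analysis such that $\hat\phi(0)=1$ and $|\hat\phi(\xi)|^2=\prod_{j\ge1}P(2^{-j}\xi)$.

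\medskip
Put $E:=S/2+\ZZ$. Let $\chi$ equal $1_E$ off the grid $(4M)^{-1}\ZZ$, and the mean of the two one-sided limits of $1_E$ on that grid. Then $\chi$ is even, 1-periodic and equal to 1 near $0$. Moreover,
\begin{equation}\label{qmf}
\chi(\xi)+\chi(\xi+1/2)\equiv1.
\end{equation}
Indeed, off the grid there is a unique $l\in\ZZ$ with $2\xi+l\in S$. We have $\xi\in E$ exactly when $l$ is even, and $\xi+1/2\in E$ exactly when $l$ is odd. Let $U$ be the interior of $\{\chi=0\}$. It contains $1/2$, and it contains no integer.

\begin{lem}\label{L4}
There exist an integer $\ell\ge1$ and a compact set $F\subset U$ such that, for each $\xi\in[1/4,3/4]+\ZZ$, one of the points $\xi,2\xi,\dots,2^{\ell-1}\xi$ belongs to $F+\ZZ$.
\end{lem}

\noindent\textbf{Proof.} We first show that every $\xi\notin\ZZ$ satisfies $2^i\xi\in U$ for some $i\ge0$. If $\xi$ is a dyadic rational, then some $2^i\xi$ lies in $1/2+\ZZ$. Otherwise, suppose that no $2^i\xi$ lies in $U$, so that they all lie in $E$. Let $\sigma_i\in S$ be congruent to $2^i\xi$ modulo 1. Since $2^i\xi\in E$, there is $\sigma\in S$ with $\sigma/2\equiv2^i\xi$. By Lemma \ref{L3}(a) and (b), $\sigma/2=\sigma_i$ and $\sigma=\sigma_{i+1}$. Thus $\sigma_i=2^i\sigma_0$ for all $i$, which is impossible because $S$ is bounded and $0\notin S$.

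Each point of $[1/4,3/4]$ therefore has a compact neighbourhood that is mapped into $U$ by multiplication by some $2^i$. Take a finite subcover, and let $F$ be the union of the images. $\Box$

\medskip
Define $G$ on $[0,1]$ by $G(\cos^2\pi\xi):=\chi(\xi)$, and set
\[
P_N(\xi):=\sum_{i=0}^NG(i/N)\binom Niy^i(1-y)^{N-i},\qquad y:=\cos^2\pi\xi.
\]
We have $G(1)=1$, and $G(y)+G(1-y)=1$ by (\ref{qmf}). Hence $y^N\le P_N\le1$, and $P_N$ satisfies the assumptions of Fact 2. Let $\phi_N$ be a corresponding scaling function. We shall need no information on the phase of $\hat\phi_N$.

Put $R:=2\rho+4$ and $Q_N:=P_N/y^R$. We claim that
\begin{equation}\label{QN}
Q_N\to0\text{ uniformly on compact subsets of }U.
\end{equation}
Indeed, $G$ vanishes on some interval $[0,y_0)$, so $P_N\le2^Ny^{Ny_0}$. From now on $N>R/y_0$, so that $Q_N$ extends by $0$ at $y=0$. Choose $y_1>0$ with $2y_1^{y_0}<1$. Where $y\le y_1$, we have $Q_N\le(2y_1^{y_0})^Ny_1^{-R}\to0$. Where $y\ge y_1$, we have $Q_N\le y_1^{-R}P_N$. On a compact subset of $U$, $y$ stays at a positive distance from $\{G\ne0\}$, so $P_N\to0$ uniformly by Chebyshev's inequality for the binomial law. This proves (\ref{QN}). It also shows that $Q_N\le B:=y_1^{-R}$ everywhere.

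\begin{lem}\label{L5}
(a) For all large $N$ and all $\xi$, we have $|\hat\phi_N(\xi)|^2\le\min(1,B^\ell|\xi|^{-R})$.\\
(b) We have $|\hat\phi_N|^2\to1_S$ almost everywhere.
\end{lem}

\noindent\textbf{Proof.} As in Daubechies (1992), Section 7.1, we estimate products along orbits of the doubling map. Take $N$ so large that $Q_N\le B^{1-\ell}$ on $F$. Cut a sequence $\eta,2\eta,\dots,2^{q-1}\eta$ into blocks, from left to right, as follows. If the current point is within $1/4$ of $\ZZ$, it forms a block by itself, and $Q_N\le2^R$ there. Otherwise it starts a block of length $\ell$, over which the product of the values of $Q_N$ is at most 1, by Lemma \ref{L4}. A last incomplete block contributes at most $B^\ell$. Hence
\[
\prod_{i=0}^{q-1}Q_N(2^i\eta)\le B^\ell2^{Rq}.
\]
Point (a) is trivial for $|\xi|\le1/2$. If $|\xi|>1/2$, write $\xi=2^q\eta$ with $q\ge1$ and $1/4<|\eta|\le1/2$. Then
\[
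\prod_{i=0}^{q-1}\cos^2(2^i\pi\eta)=\frac{\sin^2\pi\xi}{4^q\sin^2\pi\eta}\le2\cdot4^{-q}.
\]
Consequently,
\[
|\hat\phi_N(\xi)|^2\le\prod_{i=0}^{q-1}P_N(2^i\eta)\le B^\ell2^{R(1-q)}\le B^\ell|\xi|^{-R}.
\]

For (b), let $\xi\in S$. By Lemma \ref{L3}(a) and (\ref{qmf}), the points $2^{-j}\xi+1/2$, $j\ge1$, together with $1/2$, form a compact subset of $U$. By (\ref{QN}),
\begin{align*}
1-|\hat\phi_N(\xi)|^2&\le\sum_{j\ge1}\big(1-P_N(2^{-j}\xi)\big)\\
&=\sum_{j\ge1}Q_N(2^{-j}\xi+1/2)\sin^{2R}(2^{-j}\pi\xi)\longrightarrow0.
\end{align*}
Orthonormality gives $\sum_{l\in\ZZ}|\hat\phi_N(\xi+l)|^2=1$ almost everywhere. By Lemma \ref{L3}(b), it follows that $\hat\phi_N\to0$ almost everywhere outside $S$. $\Box$

\medskip
By Lemma \ref{L5}(a), $\phi_N$ is of class $C^\rho$ for large $N$. Since $P_N(1/2)=0$, $\hat\phi_N$ vanishes on $\ZZ\setminus\{0\}$, and the Poisson summation formula shows that $\phi_N$ is admissible. Let $K^{(N)}$ be its kernel. By the same formula, the Fourier transform of $K^{(N)}(x,x+\cdot)$ is
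\[
\hat\phi_N(\xi)\sum_{k\in\ZZ}\phi_N(x-k)e^{2\pi i\xi(x-k)}=\hat\phi_N(\xi)\sum_{l\in\ZZ}\overline{\hat\phi_N(\xi-l)}\,e^{2\pi ilx}.
\]
For every $x$, it differs from $\hat\kappa(\xi)=1_S(\xi)$ by at most
\[
\big||\hat\phi_N(\xi)|^2-1_S(\xi)\big|+|\hat\phi_N(\xi)|\sum_{l\ne0}|\hat\phi_N(\xi-l)|.
\]
By Lemmas \ref{L3}(b) and \ref{L5}, this quantity tends to $0$ almost everywhere, and it is $O((1+|\xi|)^{-3})$ uniformly in large $N$. So it tends to 0 in $L^1$ and in $L^2$. Therefore $K^{(N)}(x,x+\cdot)\to\kappa$ in the supremum norm and in $L^2$, hence in $L^4$, uniformly in $x$. In view of Lemma \ref{L3}, we obtain (\ref{flat}) by choosing first $M>30/\delta$ and then $N$ large. $\Box$

\begin{rem}
The function $\phi$ of Theorem \ref{T3} has to depend on $\eps$, by Theorem \ref{T2}. It also has to depend on $r_0$. Indeed, let $A$ be a set of measure in $(0,1]$ on which $K(0,\cdot)$ is positive. Taking $u=(r/\log r)1_A$ in (\ref{lambda}) shows that, for a fixed $\phi$, $\Lambda_\phi^+(r)$ is at least of order $r/\log r$ as $r\to\infty$. We do not determine the smallest support compatible with given $\eps$ and $r_0$.
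\end{rem}

\section{Proof of Theorem \ref{T4}}

The independence used in Section \ref{S2} is no longer available. We replace it by a truncated second moment bound for a mixture of likelihood ratios, a standard tool in detection problems. The changes of measure are again provided by Lemma \ref{L2}.

Fix $\eps\in(0,1/2)$. Write $D:=D_n$, $s:=\sqrt{2\tilde r_n}$, $g_x:=K_n(x,\cdot)/D$, and $d\mu:=D\,dy$ on $[0,1]^d$. Then $D\to\infty$, and $n/D$ is of order $\log D$. All the estimates below are uniform in $x$. By assumption, $g_x=O(1)$ and $\int g_x^2d\mu=K_n(x,x)/D=O(1)$. The latter quantity has integral 1 in $x$. Moreover,
\[
\iint K_n(x,y)^3dx\,dy=\sum_{i,k,l}\Big(\int e_{n,i}e_{n,k}e_{n,l}\Big)^2\ge0,
\]
which is an instance of Schur's product theorem. By Lemma \ref{L2}, the numbers $b_x:=\int sg_x\,p(sg_x)d\mu$ satisfy $\int b_xdx\ge s^2$ and $b_x=O(s^2)$. So the set $V:=\{x:b_x\ge(1-\eps)s^2\}$ has Lebesgue measure $|V|$ bounded away from 0.

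For $x\in V$, put $u_x:=(1-\eps)s^2b_x^{-1}p(sg_x)$. Lemma \ref{L2} gives $-3/4\le u_x\le O(1)$ and
\[
\int g_xu_xd\mu=(1-\eps)s,\qquad\int I(u_x)d\mu\le(1-\eps)\tilde r_n,\qquad\int u_x^2d\mu=O(1).
\]
As $e_{n,1}\equiv1$, we have $\int g_xd\mu=1$. The bound $|p(z)-z|\le z^2/3$ then shows that $\bar u_x:=\int u_xdy=O(1/D)$. For large $n$, $1+u_x-\bar u_x$ is thus a probability density, bounded below by $1/5$. Let $\QQ_x$ be the law of an $n$-sample from this density, and put $\mathcal L_x:=d\QQ_x/d\PP$.

Under $\QQ_x$, the variable $\tilde f_n(x)-1$ has mean $(1-\eps)s-\bar u_x$ and variance $O(D/n)=o(1)$. The variable $\log\mathcal L_x$ has variance $O(n/D)$ and mean
\[
n\int I(u_x-\bar u_x)dy=n\int I(u_x)dy+O(nD^{-3/2})\le(1-\eps)\log D+o(1).
\]
Here we used $I'(u)=O(|u|)$ for $u\ge-4/5$, and $\int|u_x|dy=O(D^{-1/2})$. Define
\[
A_x:=\big\{\tilde f_n(x)-1\ge(1-2\eps)s,\ \mathcal L_x\le D^{1-\eps/2}\big\},\qquad W:=\frac1{|V|}\int_V\mathcal L_x1_{A_x}dx.
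\]
By Chebyshev's inequality, $\QQ_x(A_x)\to1$ uniformly on $V$. Hence $\EE W\to1$.

To bound $\EE W^2$, put $\Gamma(x,x'):=\int u_xu_{x'}d\mu$ for $x,x'\in V$. By Lemma \ref{L2},
\[
|\Gamma(x,x')|\le s\Big|\int K_n(x',y)u_x(y)dy\Big|+\frac{s^2}3\int g_{x'}^2|u_x|d\mu.
\]
By Bessel's inequality, the square of the first term has integral in $x'$ at most $s^2\int u_x^2dy=O(1/D)$. By the Cauchy--Schwarz inequality, the square of the second term is $O(\int g_{x'}^2u_x^2d\mu)$. Its integral in $x'$ is also $O(1/D)$, because $\int g_{x'}(y)^2dx'=K_n(y,y)/D^2$. Consequently, the pairs $(x,x')\in V^2$ with $|\Gamma(x,x')|>(\log D)^{-2}$ form a set of measure $O((\log D)^4/D)$.

For these pairs, we use $\EE(\mathcal L_x1_{A_x}\mathcal L_{x'})\le D^{1-\eps/2}$. For all the other pairs,
\[
\EE(\mathcal L_x\mathcal L_{x'})=\big(1+\Gamma(x,x')/D-\bar u_x\bar u_{x'}\big)^n\le1+o(1).
\]
It follows that $\EE W^2\le1+o(1)+O(D^{-\eps/2}(\log D)^4)$, and so
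\[
\PP(W>0)\ge\frac{(\EE W)^2}{\EE W^2}\longrightarrow1.
\]
When $W>0$, at least one of the events $A_x$ occurs. As $\eps$ is arbitrary, the theorem is proved. $\Box$

\begin{rem}\label{R2}
For an admissible $\phi$ and large $j_n$, the periodised translates of $\phi(2^{j_n}\cdot)$ span a space of dimension $D_n=2^{dj_n}$ on the torus. This space contains the constants, and its kernel has diagonal $D_nK(2^{j_n}x,2^{j_n}x)$. The upper bound of Section \ref{S2} applies without change on the torus, with $f\equiv1$ and $r_n=\tilde r_n$. The wavelets of Theorem \ref{T3} therefore show that $\sqrt{2\tilde r_n}$ cannot be multiplied by any constant greater than 1 in Theorem \ref{T4}.
\end{rem}

\end{document}
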